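\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newcommand{\SAT}{\mathrm{SAT}}
\newcommand{\hd}{\mathsf{hd}}
\newcommand{\nx}[1]{{\bigcirc}_{#1}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\fm}[1]{\mathsf{#1}}

\begin{document}
\title{Exact Complexity Of Logic Of Correlated Knowledge Over Finite Signatures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We determine the complexity of logic of correlated knowledge when finite sets of agents and observations are part of the input. For every nontrivial finite result structure, satisfiability is 2NEXPTIME-complete, even if each agent has two observations. It is NEXPTIME-complete if the number of agents is bounded by a constant greater than one and the number of observations is unbounded. Under all remaining bounds on these two numbers it is NP-complete. The two exponential lower bounds hold for formulas with two knowledge operators and no atomic propositions. We also give a complete cut-free sequent calculus with terminating proof search, and show that the earlier calculus GS-LCK is incomplete as printed.

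\keywords{Logic of correlated knowledge, computational complexity, sequent calculus, proof search, tiling, lower bounds.}
\end{abstract}

\section*{Introduction}

Baltag and Smets \cite{BS} proposed logic of correlated knowledge (LCK) for systems in which the whole carries more information than the parts. A state assigns a result to every joint observation of the agents, and a group knows what follows from the results it can observe together. The logic depends on a \emph{signature}, which lists the agents, their observations, and a structure for composing results.

A Hilbert style axiomatization is given in \cite{BS}, and sequent calculi were studied by Giedra and Sakalauskait\.e \cite{GS}. Decidability over every finite signature is the main theorem of Giedra, Sakalauskait\.e and Alonderis \cite{GSA} and of Giedra and Alonderis \cite[Theorem 10]{GA}. Their procedure GS-LCK-PROC receives a signature and a sequent and searches for a proof in the calculus GS-LCK. That theorem gives no complexity bound, and we know of no later work that supplies one.

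Our main result, Theorem \ref{th:main}, gives the exact complexity for every bound on the number of agents, every bound on the number of observations, and every finite result structure. (If composition is partial, we read its defining equation as saying also that both sides are defined together.) The general satisfiability problem is 2NEXPTIME-complete, already with two observations per agent and Boolean results. For comparison, ordinary multi-agent S5 is PSPACE-complete \cite{HM}. We deduce, without unproved assumptions, that some formulas need doubly exponential models and that every proof system needs doubly exponential proofs. We also show that GS-LCK, as printed in \cite{GA}, misses some valid formulas, so our proofs do not rely on it.

The upper bounds are elementary, and the main work is in the lower bounds. We show that two disjoint groups can pass a word back and forth through their local states, shifting it by one place each time. With $k$ agents in each group the word has about $2^k$ letters, while the formula describing the shift has size polynomial in $k$. Several known ideas are used along the way. Reduction from torus tilings \cite{BGG} by binary counters follows Tobies \cite{Tobies}. Simulating one modality by two alternating knowledge operators goes back to Halpern and Moses \cite{HM}. A universal modality is avoided by a version of the spy point of Blackburn and Seligman \cite{BlS}.

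Section \ref{sec:logic} defines the logic and states the main theorem. Section \ref{sec:calc} presents the calculus, and section \ref{sec:upper} proves the upper bounds. The lower bounds are proved in sections \ref{sec:results}, \ref{sec:shift} and \ref{sec:lower}. Their consequences for models and proofs are drawn in section \ref{sec:size}.

\section{Logic of correlated knowledge}\label{sec:logic}

\subsection{Syntax}

\begin{definition}[Result structure]
A \emph{result structure} $\mathbf R=(R,\Sigma)$ is a finite set $R$ with a partial map $\Sigma$ from nonempty subsets of $R$ to $R$, defined on at least one set, such that
\begin{equation}\label{eq:law}
\Sigma\{\Sigma X_1,\dots,\Sigma X_k\}=\Sigma(X_1\cup\dots\cup X_k)
\end{equation}
for all pairwise disjoint nonempty $X_1,\dots,X_k$, $k\geq1$. If one side of (\ref{eq:law}) is defined, so is the other. The structure is \emph{trivial} if $\Sigma\{x\}=\Sigma\{y\}$ whenever $\Sigma\{x,y\}$ is defined.
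\end{definition}

A total $\Sigma$ is trivial exactly when it is constant. The simplest nontrivial structure is the Boolean one, $(\{0,1\},\max)$. By (\ref{eq:law}), if $\Sigma X$ is defined, then $\Sigma\{\Sigma X\}=\Sigma X$ and $\Sigma$ is defined on every nonempty subset of $X$.

A \emph{signature} consists of a result structure, a finite nonempty set $N$ of agents, and a finite nonempty set $O_a$ of observations for each $a\in N$. For a group $I\subseteq N$ put $O_I=\prod_{a\in I}O_a$. Thus $O_\emptyset$ contains only the empty tuple. The \emph{cylinder} of $e\in O_I$ is $\bar e=\{o\in O_N: o_a=e_a \text{ for all } a\in I\}$.

\begin{definition}[Formulas]
Formulas are generated by
\[
A::=p\mid e^r\mid\neg A\mid A\wedge A\mid K_IA,
\]
with $p$ an atomic proposition, $I\subseteq N$, $e\in O_I$ and $r\in R$. The formulas $e^r$ are \emph{observational atoms}. The connectives $\vee,\rightarrow$ and the operator $\hat K_I=\neg K_I\neg$ are abbreviations.
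\end{definition}

\subsection{Semantics}

A \emph{state} is a function $s:O_N\to R$ for which all the values
\[
s_I(e)=\Sigma\{s(o):o\in\bar e\}\qquad(I\subseteq N,\ e\in O_I)
\]
are defined. The function $s_I$ is the \emph{local state} of $I$, and we identify $s_\emptyset$ with its only value. Since $s_N(o)=\Sigma\{s(o)\}$, splitting a set into singletons in (\ref{eq:law}) gives
\begin{equation}\label{eq:local}
s_I(e)=\Sigma\{s_N(o):o\in\bar e\}.
\end{equation}
We write $s\sim_I t$ for $s_I=t_I$. The finite set of all states is denoted by $\Omega$.

The conditions on models in \cite{GA} (monotonicity, observability and vacuous information) concern pairs of states, so we state them in that form.

\begin{definition}[Model]
States $s,t$ are \emph{compatible} if
\begin{enumerate}
\item $s\sim_Jt$ implies $s\sim_It$ whenever $I\subseteq J$;
\item $s\sim_Nt$ implies $s=t$;
\item $s\sim_\emptyset t$.
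\end{enumerate}
A \emph{model} is a nonempty set $S\subseteq\Omega$ of pairwise compatible states, with a truth value for each atomic proposition at each state of $S$.
\end{definition}

For $s\in S$ and $e\in O_I$, we have $s\models e^r$ iff $s_I(e)=r$. We have $s\models K_IA$ iff $t\models A$ for every $t\in S$ with $t\sim_Is$. The connectives are classical. A formula is \emph{satisfiable} if it holds at some state of some model, and \emph{valid} if its negation is not satisfiable.

\subsection{Decision problems}

Let $n,m\in\{1,2,\dots\}\cup\{\infty\}$. An instance of $\SAT_{\mathbf R}(n,m)$ lists at most $n$ agents and at most $m$ observations for each of them, and gives a formula. The question is whether the formula is satisfiable over the resulting signature. The value $\infty$ means that no bound is imposed; each instance is finite. In $\SAT(n,m)$ the instance also contains $R$ and the table of $\Sigma$.

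Reductions are polynomial-time many-one reductions. The class 2NEXPTIME is nondeterministic time $2^{2^{\mathrm{poly}(\ell)}}$, where $\ell$ always denotes the length of the instance.

\begin{theorem}[Complexity of LCK]\label{th:main}
Let $\mathbf R$ be a nontrivial result structure. The problems $\SAT_{\mathbf R}(n,m)$ and $\SAT(n,m)$ are
\begin{itemize}
\item[(a)] NP-complete, if $n=1$, or $m=1$, or both $n$ and $m$ are finite;
\item[(b)] NEXPTIME-complete, if $2\leq n<\infty$ and $m=\infty$;
\item[(c)] 2NEXPTIME-complete, if $n=\infty$ and $m\geq2$.
\end{itemize}
The lower bounds in (b) and (c) hold for formulas of modal depth at most $8$ with no atomic propositions and only two knowledge operators $K_I,K_J$, where $I\cap J=\emptyset$. If $\mathbf R$ is trivial, then $\SAT_{\mathbf R}(n,m)$ is NP-complete for all $n,m$.
\end{theorem}

Validity is therefore complete for the complementary classes. The proof occupies sections \ref{sec:calc}--\ref{sec:lower}.

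\section{Gentzen style sequent calculus GS-LCK-S}\label{sec:calc}

We first explain why a new calculus is needed. The next statement contradicts the completeness claims of \cite[Theorems 7 and 9]{GA}. The decidability claim of that paper remains true.

\begin{proposition}[Incompleteness of GS-LCK]
Over every signature there is a valid formula $G$ such that $\Rightarrow s:G$ is not provable in GS-LCK with the rules and side conditions printed in \cite{GA}.
\end{proposition}
\begin{proof}
Let
\[
G=\neg\bigwedge_{i=0}^{|\Omega|}\hat K_\emptyset\Big(p_i\wedge\bigwedge_{j<i}\neg p_j\Big).
\]
A countermodel would need $|\Omega|+1$ distinct states, so $G$ is valid.

Each of the rules $(OE)$, $(CR)$, $(Sub(o^r)\Rightarrow)$ and $(OYR)$ of \cite{GA} needs an observational atom in its conclusion. For $(OYR)$ this is part of the first side condition. No other rule, read upwards, creates such an atom. Hence a proof of $\Rightarrow s:G$ contains no observational atoms and uses none of these four rules.

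Take a Kripke structure on $\{0,\dots,|\Omega|\}$ in which $\sim_\emptyset$ is universal, every other $\sim_I$ is equality, and $p_i$ holds only at $i$. The axiom for atomic propositions and all the remaining rules are sound for this structure, but $G$ is false in it. \qed
\end{proof}

Our calculus GS-LCK-S is labelled, in the manner of Negri \cite{Negri}, but its labels are the states themselves. A \emph{sequent} $\Gamma\Rightarrow\Delta$ consists of two finite sets, not both empty, of expressions $s:A$ with $s\in\Omega$. A model \emph{refutes} the sequent if it contains all its labels, makes all of $\Gamma$ true, and makes all of $\Delta$ false. A sequent is \emph{valid} if no model refutes it.

\begin{itemize}
\item[$\bullet$] Axioms are the sequents in which
\begin{itemize}
\item some $s:p$ lies in both $\Gamma$ and $\Delta$; or
\item for some $e\in O_I$, either $s:e^r\in\Gamma$ and $s_I(e)\neq r$, or $s:e^r\in\Delta$ and $s_I(e)=r$; or
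\item two labels are incompatible.
\end{itemize}
\item[$\bullet$] Every rule has the conclusion $\Gamma\Rightarrow\Delta$. The conditions and premises are:
\end{itemize}
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|}
\hline
Condition & Premises\\ \hline
$s:\neg A\in\Gamma$ & $\Gamma\Rightarrow\Delta,s:A$\\
$s:\neg A\in\Delta$ & $s:A,\Gamma\Rightarrow\Delta$\\
$s:A\wedge B\in\Gamma$ & $s:A,s:B,\Gamma\Rightarrow\Delta$\\
$s:A\wedge B\in\Delta$ & $\Gamma\Rightarrow\Delta,s:A$ \ and \ $\Gamma\Rightarrow\Delta,s:B$\\
$s:K_IA\in\Gamma$, $t$ occurs in $\Gamma\cup\Delta$, $t\sim_Is$ & $t:A,\Gamma\Rightarrow\Delta$\\
$s:K_IA\in\Delta$ & $\Gamma\Rightarrow\Delta,t:A$ for each $t\in\Omega$ with $t\sim_Is$\\ \hline
\end{tabular}
\end{center}
A rule is \emph{applicable} only if each of its premises differs from the conclusion.

\begin{definition}[Proof search]
On an axiom, return True. Otherwise choose any applicable rule, and return True iff the search returns True on all its premises. If no rule is applicable, return False.
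\end{definition}

\begin{theorem}[Termination, soundness and completeness]\label{th:calc}
Start the search from $s:F\Rightarrow$ or from $\Rightarrow s:F$. Every branch has at most $2|\Omega||F|$ rule applications. The search returns True iff the sequent is valid.
\end{theorem}
\begin{proof}
Each application adds a new labelled subformula of $F$ to one side and removes nothing. This gives the bound.

Axioms are valid, and a model that refutes the conclusion of a rule refutes one of its premises. For the last rule, choose a state $t\sim_Is$ of the model at which $A$ is false. So the answer True implies validity.

If the answer is False, some leaf $\Gamma\Rightarrow\Delta$ is not an axiom and has no applicable rule. Its labels are pairwise compatible. Make them a model by letting $p$ hold at $t$ iff $t:p\in\Gamma$. By induction on $A$, each $t:A\in\Gamma$ is true and each $t:A\in\Delta$ is false. For atoms this holds because the leaf is not an axiom, and for connectives because their rules are not applicable. If $t:K_IB\in\Gamma$, then $u:B\in\Gamma$ for every label $u\sim_It$. If $t:K_IB\in\Delta$, then some premise of the last rule equals the leaf, so $u:B\in\Delta$ for some $u\sim_It$. Thus the model refutes the leaf, and hence the root, which the leaf contains. \qed
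\end{proof}

In particular, $F$ is valid iff the search returns True on $\Rightarrow s:F$ for every $s\in\Omega$.

\section{Proof of the upper bounds}\label{sec:upper}

Let $F$ be the formula of an instance of length $\ell$, and put $q=|O_N|$. Then $|\Omega|\leq|R|^q$. Let $N'$ be the set of agents with at least two observations. The cylinders of a group $I$ are those of $I\cap N'$, and $2^{|N'|}\leq q$. Hence we can recognize states, compute local states and test compatibility in time polynomial in $\ell+q$.

By Theorem \ref{th:calc}, $F$ is satisfiable iff for some $s$ the search from $s:F\Rightarrow$ has a leaf that is not an axiom. Guessing $s$ and a branch takes time polynomial in $\ell+q+|R|^q$. This gives three bounds:
\begin{itemize}
\item If $m=1$, or $n$ and $m$ are finite, then $q$ is bounded and we obtain NP.
\item If $n$ is finite, then $q\leq\ell^n$ and we obtain NEXPTIME.
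\item In general $q\leq\ell^\ell$ and we obtain 2NEXPTIME.
\end{itemize}

For one agent we use the selection argument for S5 due to Ladner \cite{Ladner}.

\begin{lemma}[One knowledge operator]\label{lem:one}
For formulas that use $K_I$ for at most one group $I$, satisfiability is decidable in nondeterministic time polynomial in $\ell+q$.
\end{lemma}
\begin{proof}
Let $F$ hold at $s$. Keep $s$ and, for each subformula $K_IA$ false at $s$, one state $t\sim_Is$ at which $A$ is false. The kept states form a model and lie in one $\sim_I$-class. By induction, every subformula of $F$ keeps its truth value at each of them. So it suffices to guess and check a model with at most $\ell+1$ states. \qed
\end{proof}

If $n=1$, then $q\leq\ell$ and the only operators are $K_\emptyset$ and $K_N$. Since $K_NA$ is equivalent to $A$, Lemma \ref{lem:one} gives NP. None of these algorithms uses (\ref{eq:law}), so in $\SAT(n,m)$ that law need not be checked.

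Now let $\mathbf R$ be trivial, and let $s$ be a state. The operation $\Sigma$ is defined on every pair of values of $s$, so $s_N$ is constant. By (\ref{eq:local}), all values $s_I(e)$ equal this constant. Conditions 3 and 2 of compatibility then show that every model has one state. It suffices to guess a valuation and an $x$ with $\Sigma\{x\}$ defined, and to evaluate $F$ with every observation yielding $\Sigma\{x\}$. This again gives NP.

Finally, every signature has a constant state, and hence a one-state model. So propositional satisfiability reduces to all the problems of Theorem \ref{th:main}. Only the lower bounds in (b) and (c) remain.

\section{Proof of the properties of result structures}\label{sec:results}

With Boolean results, one atom $e^0$ says that a state is zero on the whole cylinder $\bar e$. We show that every nontrivial result structure has such a test.

Put $R^\circ=\{x\in R:\Sigma\{x\}=x\}$. All values of $\Sigma$ lie in $R^\circ$. Let $\emptyset\neq U\subseteq X\subseteq R^\circ$, with $\Sigma U$ defined. Partitioning $X$ into $U$ and singletons gives
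\[
\Sigma X=\Sigma\big((X\setminus U)\cup\{\Sigma U\}\big),
\]
where both sides are defined together. We call this step \emph{merging} $U$. For $x,y\in R^\circ$ write $x\leq y$ if $\Sigma\{x,y\}=y$.

The operation $\Sigma$ need not be a supremum for $\leq$: the sum of a subset of $\{-1,0,1\}$ satisfies (\ref{eq:law}), and here $0<1$ although $\Sigma\{-1,1\}=0$. A weaker property is enough.

\begin{lemma}[Comparability]\label{lem:comp}
The relation $\leq$ is a partial order on $R^\circ$. If $y\in X\subseteq R^\circ$ and $\Sigma X$ is defined, then $y$ and $\Sigma X$ are comparable.
\end{lemma}
\begin{proof}
Reflexivity and antisymmetry are immediate. Let $x\leq y\leq z$ be distinct. Merging $\{x,y\}$ gives $\Sigma\{x,y,z\}=z$, and merging $\{y,z\}$ gives $\Sigma\{x,y,z\}=\Sigma\{x,z\}$. So $x\leq z$.

Put $v=\Sigma X$ and assume $v\neq y$. Then $X\neq\{y\}$. For $x=\Sigma(X\setminus\{y\})$ we have $\Sigma\{x,y\}=v$, so $x\neq y$. If $x=v$, then $y\leq v$.

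Otherwise $x,y,v$ are distinct, and merging $\{x,y\}$ gives $\Sigma\{x,y,v\}=v$. Hence $u=\Sigma\{y,v\}$ is defined, and merging $\{y,v\}$ gives $\Sigma\{x,u\}=v$. In particular $u\neq x$. Suppose $u\notin\{y,v\}$. Merging $\{y,v\}$ and merging $\{x,u\}$ give, respectively,
\[
\Sigma\{x,y,v,u\}=\Sigma\{x,u\}=v,\qquad \Sigma\{x,y,v,u\}=\Sigma\{y,v\}=u.
\]
This is a contradiction. So $u\in\{y,v\}$, which means that $y$ and $v$ are comparable. \qed
\end{proof}

\begin{lemma}[Zero test]\label{lem:zero}
Every nontrivial result structure contains two distinct results, denoted by $0$ and $1$, with the following properties.
\begin{enumerate}
\item On nonempty subsets of $\{0,1\}$ the operation $\Sigma$ is the maximum.
\item If $s$ is a state with $s_\emptyset=1$ and $e\in O_I$, then $s_I(e)=0$ iff $s_N(o)=0$ for all $o\in\bar e$.
\end{enumerate}
\end{lemma}
\begin{proof}
By nontriviality and (\ref{eq:law}), $\Sigma$ is defined on a two-element subset of $R^\circ$. One of its elements differs from the value, and is comparable with it by Lemma \ref{lem:comp}. Since $R^\circ$ is finite, we can choose a minimal element $0$ that has a strictly larger element. Let $1$ be minimal among the elements strictly above $0$. This gives property 1.

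In property 2, the implication from right to left follows from (\ref{eq:local}). Conversely, let $X\subseteq Y\subseteq R^\circ$ be the sets of values of $s_N$ on $\bar e$ and on $O_N$. Assume $\Sigma X=0$ and $\Sigma Y=1$. By Lemma \ref{lem:comp}, each $x\in X$ is comparable with both $0$ and $1$. By their choice, $x\in\{0,1\}$ or $x>1$.

Suppose that some $x\in X$ has $x>1$. Merging $\{1,x\}$ gives $\Sigma(X\cup\{1\})=\Sigma(X\setminus\{1\})$. One of these two sets is $X$, so both values are $0$. Merging $X\setminus\{1\}$ now gives $\Sigma(X\cup\{1\})=\Sigma\{0,1\}=1$, a contradiction. Thus $X\subseteq\{0,1\}$, and property 1 gives $X=\{0\}$. \qed
\end{proof}

\section{Shift formulas and tilings}\label{sec:shift}

A \emph{domino system} is a finite set $T$ with two relations $H_1,H_2\subseteq T^2$. Put $u_1=(1,0)$ and $u_2=(0,1)$. A \emph{tiling of side} $\kappa$ with \emph{initial condition} $t_0\dots t_{\nu-1}$, where $1\leq\nu\leq\kappa$, is a map $\theta:\mathbb Z_\kappa^2\to T$ such that $(\theta(z),\theta(z+u_i))\in H_i$ for all $z$ and $i$, and $\theta(j,0)=t_j$ for $j<\nu$.

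We use the following result of B\"orger, Gr\"adel and Gurevich \cite[Theorem 6.1.2]{BGG}; see also \cite[Theorem 3.2]{Tobies}. It concerns \emph{simple} machines, a normal form into which every nondeterministic Turing machine can be put with polynomial slowdown.

\begin{theorem}[Torus tilings \cite{BGG}]\label{th:bgg}
For every simple machine there are a domino system and a linear-time map from nonempty inputs $x$ to initial conditions of length $|x|$ with the following properties. If the machine accepts $x$ within time and space $f\geq|x|$, then a tiling with this initial condition exists for every side $\kappa>f+2$. If it does not accept $x$, then no such tiling exists for any side $\kappa\geq\max(2,|x|)$.
\end{theorem}

We translate tilings into a logic of binary words. For $w=w_0\dots w_{L-1}\in\{0,1\}^L$ and $b\in\{0,1\}$, put $w\cdot b=w_1\dots w_{L-1}b$.

\begin{definition}[Shift formulas]
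Shift formulas are generated by
\[
\varphi::=p\mid\hd\mid\neg\varphi\mid\varphi\wedge\varphi\mid\nx0\varphi\mid\nx1\varphi.
\]
Given a valuation of the atomic propositions on $\{0,1\}^L$, put $w\models\hd$ iff $w_0=1$, and $w\models\nx b\varphi$ iff $w\cdot b\models\varphi$. A pair $(\alpha,\beta)$ is \emph{$L$-satisfiable} if some valuation makes $\alpha$ true at $0^L$ and $\beta$ true at every word.
\end{definition}

\begin{lemma}[Tiling by shifts]\label{lem:tiling}
From a domino system and an initial condition of length $\nu$ one can compute, in polynomial time, shift formulas $\alpha,\beta$ of modal depth at most $3$ with the following property. For every $\lambda\geq1$ with $2^\lambda\geq\nu$, the pair $(\alpha,\beta)$ is $(3\lambda+3)$-satisfiable iff there is a tiling of side $2^\lambda$ with this initial condition.
\end{lemma}
\begin{proof}
We read words in blocks of three bits. A \emph{digit} $(x,y)\in\{0,1\}^2$ is identified with the block $0xy$, and $\#$ is the block $100$. For a block $b=xyz$ let $\nx b$ abbreviate $\nx x\nx y\nx z$. This operator deletes the first block and appends $b$. Let $\fm{first}_b$ be the Boolean combination of $\hd$, $\nx0\hd$ and $\nx0\nx0\hd$ saying that the first block is $b$. The \emph{code} of a point $z=\sum_{j<\lambda}2^ja_j$ of $\mathbb Z_{2^\lambda}^2$, where the $a_j$ are digits, is
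\[
[z]=a_0\dots a_{\lambda-1}\#.
\]

Take atomic propositions $P_t$ for $t\in T$ and $Q_j$ for $j<\nu$. A \emph{demand} is one of the triples
\[
\Big(P_t,\ u_i,\bigvee_{(t,t')\in H_i}P_{t'}\Big)\quad(t\in T,\ i=1,2),\qquad (Q_j,\ u_1,\ Q_{j+1})\quad(j<\nu-1).
\]
A valuation \emph{meets} the demand $(\varphi,u,\psi)$ if $[z]\models\varphi$ implies $[z+u]\models\psi$ for all $z$. For each demand $\delta$ and each carry $c\in\{0,1\}^2$ take a further proposition $C_{\delta,c}$.

Put $\alpha=\nx\# Q_0$. Let $\beta$ be the conjunction of the following formulas, where $\delta=(\varphi,u,\psi)$ ranges over the demands:
\begin{itemize}
\item[(B1)] $\neg(P_t\wedge P_{t'})$ for $t\neq t'$, and $Q_j\rightarrow P_{t_j}$ for $j<\nu$;
\item[(B2)] $\varphi\rightarrow C_{\delta,u}$;
\item[(B3)] $C_{\delta,c}\wedge\fm{first}_a\rightarrow\nx bC_{\delta,c'}$, for all $a,b,c,c'\in\{0,1\}^2$ with $a+c=b+2c'$ in $\mathbb Z^2$;
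\item[(B4)] $C_{\delta,c}\wedge\fm{first}_\#\rightarrow\nx\#\psi$, for all $c\in\{0,1\}^2$.
\end{itemize}
These formulas do not depend on $\lambda$.

For $z$ as above and $u\in\{u_1,u_2\}$, binary addition defines digits $b_j$ and carries $c_j$ by $c_0=u$ and $a_j+c_j=b_j+2c_{j+1}$. The \emph{trace} of $(z,u)$ consists of the pairs $(w^j,c_j)$, $0\leq j\leq\lambda$, where
\[
w^j=a_j\dots a_{\lambda-1}\,\#\,b_0\dots b_{j-1}.
\]
Here $w^0=[z]$. Deleting the first block of $w^\lambda$ and appending $\#$ gives $[z+u]$.

Suppose that a valuation satisfies $(\alpha,\beta)$. Let $\delta=(\varphi,u,\psi)$ be a demand and $[z]\models\varphi$. By (B2) and (B3), $w^j\models C_{\delta,c_j}$ along the trace of $(z,u)$. By (B4), $[z+u]\models\psi$. So all demands are met. The formula $\alpha$ says that $Q_0$ holds at $[(0,0)]$, and therefore $Q_j$ and $P_{t_j}$ hold at $[(j,0)]$ for $j<\nu$. Every point is reached from $(0,0)$ by steps $u_1,u_2$, so each code satisfies some $P_t$. This $t$ is unique by (B1). The resulting map is a tiling.

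Conversely, let $\theta$ be a tiling. Make $P_t$ true exactly at the codes $[z]$ with $\theta(z)=t$, and $Q_j$ exactly at $[(j,0)]$. Then $\alpha$ and (B1) hold, and all demands are met. For $\delta=(\varphi,u,\psi)$, make $C_{\delta,c}$ true at $w$ iff $(w,c)$ lies on the trace of some $(z,u)$ with $[z]\models\varphi$. Since $\varphi$ holds only at codes, (B2) holds everywhere. Let $(w,c)=(w^j,c_j)$ lie on such a trace. If $w$ begins with a digit, then $j<\lambda$ and the next pair of the trace verifies (B3). If $w$ begins with $\#$, then $j=\lambda$ and $[z+u]\models\psi$ verifies (B4). \qed
\end{proof}

\section{Proof of the lower bounds}\label{sec:lower}

Fix a nontrivial result structure and the results $0,1$ of Lemma \ref{lem:zero}.

\subsection{Words as local states}

Let $h\geq2$, $L\geq3$ and $d=h+L$. Put $D=\{0,\dots,d-1\}$ and $Z=\{0,\dots,h-1\}$. Consider a signature in which $N$ is the disjoint union of two groups $I$ and $J$, and both $O_I$ and $O_J$ are identified with $D$. A state is then a $d\times d$ matrix. The group $I$ sees the composed result of each row, and $J$ sees that of each column.

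We write $\fm{row}_i^r$, $\fm{col}_j^r$, $\fm{cell}_{i,j}^r$ and $\fm{all}^r$ for the observational atoms of the groups $I$, $J$, $N$ and $\emptyset$. A word $w\in\{0,1\}^L$ is represented by the local state $\code w:D\to R$ whose sequence of values is $1^hw$. The positions in $Z$ will absorb the outgoing bit of a shift, supply the incoming bit, and store a valuation.

Define four sets of cells:
\begin{align*}
E_{\rm root}&=Z^2, & E_{\rm copy}&=Z^2\cup\{(j,j):j\in D\},\\
E_{\rm hub}&=D\times Z, & E_{\rm shift}&=Z^2\cup\{((j+1)\bmod d,\ j):j\in D\}.
\end{align*}
For each of these sets $E$ choose a \emph{cover}, that is, a list of cylinders whose union is $D^2\setminus E$. The cylinders may belong to any groups. Let $\fm{In}(E)$ be the conjunction of the atoms $e^0$ for $\bar e$ in the cover, and of the atoms $\fm{row}_i^1$ and $\fm{col}_i^1$ for $i\in Z$. Put
\begin{align*}
\fm{Root}&=\fm{In}(E_{\rm root}), & \fm{Copy}&=\fm{In}(E_{\rm copy}),\\
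\fm{Hub}&=\fm{In}(E_{\rm hub}), & \fm{Shift}_b&=\fm{In}(E_{\rm shift})\wedge\fm{col}_{d-1}^{\,b}\quad(b=0,1).
\end{align*}

\begin{lemma}[Transfer of words]\label{lem:transfer}
Let $s$ be a state with $s_\emptyset=1$.
\begin{enumerate}
\item If $s\models\fm{Root}$, then $s_I=s_J=\code{0^L}$. If $s\models\fm{Hub}$, then $s_J=\code{0^L}$.
\item If $s\models\fm{Copy}$, then $s_I=s_J$ as functions on $D$.
\item If $s\models\fm{Shift}_b$ and $s_I=\code w$, then $s_J=\code{w\cdot b}$.
\end{enumerate}
\end{lemma}
\begin{proof}
If $s\models\fm{In}(E)$, then $s_I$ and $s_J$ equal $1$ on $Z$, and $s_N$ is $0$ outside $E$ by Lemma \ref{lem:zero}. We compute the other values by (\ref{eq:local}). Item 1 is immediate.

In item 2, let $j\geq h$. Row $j$ and column $j$ of $s_N$ have the same set of values, $\{0,s_N(j,j)\}$. So $s_I(j)=s_J(j)$.

In item 3, let $h\leq j\leq d-2$. Column $j$ and row $j+1$ of $s_N$ have the same set of values, $\{0,s_N(j+1,j)\}$. So $s_J(j)=s_I(j+1)$. Finally, $s_J(d-1)=b$ by the last conjunct of $\fm{Shift}_b$. \qed
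\end{proof}

\subsection{Translation of shift formulas}

Put
\begin{align*}
\fm{Next}_b\,A&=\hat K_I\big(\fm{Shift}_b\wedge\hat K_J(\fm{Copy}\wedge A)\big),\\
\fm{Closed}&=\fm{Next}_0\,\hat K_I\fm{Hub}\ \wedge\ \fm{Next}_1\,\hat K_I\fm{Hub}.
\end{align*}
For shift formulas with atomic propositions among $p_1,\dots,p_{h-1}$, define a translation $\tau$ that commutes with the connectives and satisfies
\[
\tau(p_j)=K_I\,\fm{cell}_{0,j}^1,\qquad\tau(\hd)=\fm{row}_h^1,\qquad\tau(\nx b\varphi)=\fm{Next}_b\,\tau(\varphi).
\]

\begin{definition}[Full model]
A model is \emph{full} if
\begin{enumerate}
\item all its states have $s_\emptyset=1$;
\item for every $w\in\{0,1\}^L$ it has a state with $s_I=\code w$, and every such state satisfies $\fm{Closed}$.
\end{enumerate}
Its \emph{induced valuation} makes $p_j$ true at $w$ iff all its states with $s_I=\code w$ satisfy $\fm{cell}_{0,j}^1$.
\end{definition}

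\begin{lemma}[Truth in full models]\label{lem:truth}
Let $s$ be a state of a full model with $s_I=\code w$. Then $s\models\tau(\varphi)$ iff $w\models\varphi$ under the induced valuation.
\end{lemma}
\begin{proof}
We use induction on $\varphi$. Atoms and connectives follow from the definitions. For $\nx b\varphi$, consider the pairs of states $u,v$ of the model with
\[
s\sim_Iu\sim_Jv,\qquad u\models\fm{Shift}_b,\qquad v\models\fm{Copy}.
\]
At least one pair exists, because $s\models\fm{Closed}$. By Lemma \ref{lem:transfer}, every pair has $v_I=v_J=u_J=\code{w\cdot b}$. By the induction hypothesis, some pair has $v\models\tau(\varphi)$ iff $w\cdot b\models\varphi$. \qed
\end{proof}

\begin{lemma}[Reduction]\label{lem:red}
Let $\alpha,\beta$ be shift formulas with atomic propositions among $p_1,\dots,p_{h-1}$, and let
\[
F_{\alpha,\beta}=\fm{all}^1\wedge\fm{Root}\wedge\tau(\alpha)\wedge K_J\big(\tau(\beta)\wedge\fm{Closed}\big).
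\]
Every model in which $F_{\alpha,\beta}$ holds at some state is full. Moreover, $F_{\alpha,\beta}$ is satisfiable iff $(\alpha,\beta)$ is $L$-satisfiable.
\end{lemma}
\begin{proof}
Let $s\models F_{\alpha,\beta}$. By compatibility, every state $t$ of the model has $t_\emptyset=1$, so Lemma \ref{lem:transfer} applies to it. In particular $s_I=s_J=\code{0^L}$. Let $W$ be the set of words $w$ for which the model has a state $t^w\sim_Js$ with $t^w_I=\code w$. Then $0^L\in W$, and each $t^w$ satisfies $\tau(\beta)\wedge\fm{Closed}$.

Let $w\in W$ and $b\in\{0,1\}$. By $\fm{Closed}$ there are states
\[
t^w\sim_Iu\sim_Jv\sim_Iy,\qquad u\models\fm{Shift}_b,\quad v\models\fm{Copy},\quad y\models\fm{Hub}.
\]
Lemma \ref{lem:transfer} gives $y_I=\code{w\cdot b}$ and $y_J=\code{0^L}$. So $w\cdot b\in W$. Every word is reached from $0^L$ by $L$ shifts, so $W=\{0,1\}^L$.

The truth of $\fm{Closed}$ depends only on the local state of $I$. Hence the model is full. By Lemma \ref{lem:truth}, applied to $s$ and to the states $t^w$, the induced valuation makes $\alpha$ true at $0^L$ and $\beta$ true everywhere.

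Conversely, take a valuation that witnesses the $L$-satisfiability of $(\alpha,\beta)$. We use states with values in $\{0,1\}$, and identify each with the set of cells where it is $1$. By Lemma \ref{lem:zero}(1), the local states of such a set are its projections. Hence any two nonempty sets are compatible states. For each word $w$ put
\begin{align*}
U_w&=\{h+i:w_i=1\},\\
B_w&=\{(i,i):i\in Z\}\cup\{(0,j):1\leq j<h,\ w\models p_j\}.
\end{align*}
The model consists of the following states, for all $w$. Some of them may coincide.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|c|}
\hline
State $s$ & $s_I$ & $s_J$ & Satisfies\\ \hline
$\mathit{copy}_w=B_w\cup\{(i,i):i\in U_w\}$ & $\code w$ & $\code w$ & $\fm{Copy}$\\
$\mathit{hub}_w=B_w\cup\{(i,0):i\in U_w\}$ & $\code w$ & $\code{0^L}$ & $\fm{Hub}$\\
$\mathit{shift}_{w,0}=B_w\cup\{(i,i-1):i\in U_w\}$ & $\code w$ & $\code{w\cdot0}$ & $\fm{Shift}_0$\\
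$\mathit{shift}_{w,1}=\mathit{shift}_{w,0}\cup\{(0,d-1)\}$ & $\code w$ & $\code{w\cdot1}$ & $\fm{Shift}_1$\\ \hline
\end{tabular}
\end{center}
If $s_I=\code w$, the chains
\[
s\sim_I\mathit{shift}_{w,b}\sim_J\mathit{copy}_{w\cdot b}\sim_I\mathit{hub}_{w\cdot b}\qquad(b=0,1)
\]
show that $s\models\fm{Closed}$. So the model is full. Every state with $s_I=\code w$ meets $Z^2$ exactly in $B_w$, so the induced valuation is the given one. By Lemma \ref{lem:truth}, $\tau(\beta)$ holds at every state, and $\tau(\alpha)$ holds at $\mathit{copy}_{0^L}=B_{0^L}$. This state also satisfies $\fm{all}^1\wedge\fm{Root}$, and hence $F_{\alpha,\beta}$. \qed
\end{proof}

\subsection{Size of the reduction}

A cover can always be made of single cells. With many agents there are exponentially shorter covers, and these account for the second exponential.

\begin{lemma}[Short covers]\label{lem:cover}
Let $I$ and $J$ each consist of $k$ agents with two observations, and identify $O_I$ and $O_J$ with $D=\{0,\dots,2^k-1\}$ by binary notation. Let $h=2^\gamma$, where $1\leq\gamma<k$. Then each of the four sets $E$ has a cover by $O(k^3)$ cylinders, computable in time polynomial in $k$.
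\end{lemma}
\begin{proof}
Write $i_x$ for bit $x$ of $i$, bit $0$ being the least significant. A cylinder is a set of pairs $(i,j)$ obtained by fixing some of their bits. The intersection of two cylinders is therefore a cylinder or empty.

We have $j\notin Z$ iff $j_x=1$ for some $x\geq\gamma$. So the complements of $D\times Z$ and of $Z^2$ are unions of at most $2k$ cylinders. The condition $i\neq j$ also defines a union of $2k$ cylinders.

Adding $1$ to $j$ modulo $2^k$ changes bit $x$ exactly when all lower bits are $1$. Hence $i\not\equiv j+1\pmod{2^k}$ iff for some $x<k$ one of the following holds:
\begin{itemize}
\item $j_y=1$ for all $y<x$, and $i_x=j_x$;
\item $j_y=0$ for some $y<x$, and $i_x\neq j_x$.
\end{itemize}
This defines a union of $O(k^2)$ cylinders. Intersect the cylinders for $i\neq j$, and those for $i\not\equiv j+1$, with the cylinders for the complement of $Z^2$. This gives covers for $E_{\rm copy}$ and $E_{\rm shift}$. \qed
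\end{proof}

We can now finish the proof of Theorem \ref{th:main}. Let $\mathcal L$ be a language in NEXPTIME for (b), or in 2NEXPTIME for (c). Apply Theorem \ref{th:bgg} to a simple machine for $\mathcal L$, and then Lemma \ref{lem:tiling}. From a nonempty input $x$ we obtain, in polynomial time, a pair $(\alpha,\beta)$ and a positive integer $g$ polynomial in $|x|$ such that
\[
x\in\mathcal L\quad\text{iff}\quad(\alpha,\beta)\text{ is $(3\lambda+3)$-satisfiable}.
\]
This holds for all $\lambda\geq g$ in case (b), and for all $\lambda\geq2^g$ in case (c). Rename the atomic propositions of the pair as $p_1,\dots,p_\rho$.

\begin{itemize}
\item[(b)] Put $h=\rho+1$ and $L=3g+3$. Let each of $I,J$ consist of one agent with $h+L$ observations, and use covers by single cells. The signature and $F_{\alpha,\beta}$ are computable in polynomial time. By Lemma \ref{lem:red}, this reduces $\mathcal L$ to $\SAT_{\mathbf R}(2,\infty)$.

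\item[(c)] Let $\gamma$ be the least positive even number with $2^\gamma>\rho$. Put $h=2^\gamma$, $k=\gamma+2g+2$ and
\[
L=2^k-h=2^\gamma(4^{g+1}-1).
\]
Then $L$ is divisible by $3$ and $L\geq12\cdot4^g$, so $L=3\lambda+3$ with $\lambda\geq2^g$. Use the signature and covers of Lemma \ref{lem:cover}. Both $k$ and $h\leq4\rho$ are polynomial in $|x|$, so the signature and $F_{\alpha,\beta}$ are computable in polynomial time. By Lemma \ref{lem:red}, this reduces $\mathcal L$ to $\SAT_{\mathbf R}(\infty,2)$.
\end{itemize}

Hardness persists when $n$ or $m$ is increased, and when the result structure is added to the input. The formula $F_{\alpha,\beta}$ has no atomic propositions, and its only knowledge operators are $K_I$ and $K_J$. Each shift operator contributes $2$ to its modal depth, while $\tau(p_j)$ and the outer $K_J$ contribute $1$ each. So the depth is at most $2\cdot3+1+1=8$. Theorem \ref{th:main} is proved. \qed

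\section{Size of models and proofs}\label{sec:size}

In this section $\mathbf R$ is a fixed nontrivial result structure.

\begin{corollary}[Size of models]
For every $k\geq3$ there is a satisfiable formula of length polynomial in $k$, over $2k$ agents with two observations each, all of whose models have at least $2^{2^k-2}$ states. No model over this signature has more than $|R|^{4^k}$ states.
\end{corollary}
\begin{proof}
Take $h=2$, $L=2^k-2$, the covers of Lemma \ref{lem:cover}, and $\alpha=\beta=\hd\vee\neg\hd$. By Lemma \ref{lem:red}, $F_{\alpha,\beta}$ is satisfiable and has only full models. A full model has at least $2^L$ states. The upper bound holds because $|O_N|=4^k$. \qed
\end{proof}

We use two instances of the nondeterministic time hierarchy theorem \cite{SFM}. First, NP, NEXPTIME and 2NEXPTIME are distinct. Second, 2NEXPTIME is not contained in $\mathcal C=\mathrm{NTIME}(2^{2^{|x|}})$, where $x$ is the input.

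By Lemma \ref{lem:one}, satisfiability with one knowledge operator is in NP in case (b) and in NEXPTIME in case (c). So the two operators in Theorem \ref{th:main} cannot be reduced to one.

Following Cook and Reckhow \cite{CR}, a \emph{proof system} is a polynomial-time relation between instances and strings, called proofs, such that exactly the valid instances have proofs.

\begin{corollary}[Size of proofs]
There is $\varepsilon>0$ with the following property. In every proof system for validity over $\mathbf R$, with any number of agents and at most two observations per agent, infinitely many valid instances have no proof of length at most $2^{2^{\ell^\varepsilon}}$.
\end{corollary}
\begin{proof}
Some language $\mathcal L$ in co-2NEXPTIME lies outside $\mathcal C$. Otherwise co-2NEXPTIME would be contained in 2NEXPTIME, the two classes would coincide, and 2NEXPTIME would be contained in $\mathcal C$.

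By Theorem \ref{th:main}(c), $\mathcal L$ reduces to validity. Choose $c$ such that the reduction produces instances of length at most $|x|^c$ for all long inputs $x$, and put $\varepsilon=1/(2c)$. Suppose that all but finitely many valid instances had proofs of the stated length. Guessing and checking a proof would then accept $\mathcal L$ in nondeterministic time $2^{O(2^{\sqrt{|x|}})}$. This contradicts $\mathcal L\notin\mathcal C$. \qed
\end{proof}

\section*{Conclusions}

Over a fixed finite signature, satisfiability in LCK is NP-complete. For every nontrivial finite result structure, two agents with unrestricted finite sets of observations make the problem NEXPTIME-complete. An unrestricted number of agents makes it 2NEXPTIME-complete, even with two observations each. Guessing a branch of the proof search in GS-LCK-S attains each of these three bounds.

The two exponential lower bounds need no atomic propositions. They arise because a state is determined by its results, while a single observational atom can constrain a whole cylinder of them. Any efficient automated reasoning about correlated knowledge must therefore restrict the signatures or the formulas.

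\begin{thebibliography}{99}

\bibitem{BS}
A.~Baltag and S.~Smets.
\newblock Correlated knowledge: an epistemic-logic view on quantum entanglement.
\newblock {\em International Journal of Theoretical Physics}, 49(12):3005--3021, 2010.

\bibitem{BlS}
P.~Blackburn and J.~Seligman.
\newblock Hybrid languages.
\newblock {\em Journal of Logic, Language and Information}, 4(3):251--272, 1995.

\bibitem{BGG}
E.~B\"orger, E.~Gr\"adel, and Y.~Gurevich.
\newblock {\em The Classical Decision Problem}.
\newblock Springer, 1997.

\bibitem{CR}
S.~A. Cook and R.~A. Reckhow.
\newblock The relative efficiency of propositional proof systems.
\newblock {\em Journal of Symbolic Logic}, 44(1):36--50, 1979.

\bibitem{GA}
H.~Giedra and R.~Alonderis.
\newblock Automated proof search system for logic of correlated knowledge.
\newblock arXiv:1902.08847, 2019. Rules and theorem numbers are quoted from this version.
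\newblock Journal version: {\em American Journal of Mathematical and Computer Modelling}, 5(2):29--42, 2020.

\bibitem{GS}
H.~Giedra and J.~Sakalauskait\.e.
\newblock Sequent calculus for logic of correlated knowledge.
\newblock {\em Lietuvos matematikos rinkinys}, 52:243--248, 2011.

\bibitem{GSA}
H.~Giedra, J.~Sakalauskait\.e, and R.~Alonderis.
\newblock Decidability of logic of correlated knowledge.
\newblock {\em Informatica}, 25(4):541--550, 2014.

\bibitem{HM}
J.~Y. Halpern and Y.~Moses.
\newblock A guide to completeness and complexity for modal logics of knowledge and belief.
\newblock {\em Artificial Intelligence}, 54(3):319--379, 1992.

\bibitem{Ladner}
R.~E. Ladner.
\newblock The computational complexity of provability in systems of modal propositional logic.
\newblock {\em SIAM Journal on Computing}, 6(3):467--480, 1977.

\bibitem{Negri}
S.~Negri.
\newblock Proof analysis in modal logic.
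\newblock {\em Journal of Philosophical Logic}, 34(5):507--544, 2005.

\bibitem{SFM}
J.~I. Seiferas, M.~J. Fischer, and A.~R. Meyer.
\newblock Separating nondeterministic time complexity classes.
\newblock {\em Journal of the ACM}, 25(1):146--167, 1978.

\bibitem{Tobies}
S.~Tobies.
\newblock The complexity of reasoning with cardinality restrictions and nominals in expressive description logics.
\newblock {\em Journal of Artificial Intelligence Research}, 12:199--217, 2000.

\end{thebibliography}

\end{document}
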